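\documentclass[11pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Om}{\hat{\Omega}}

\begin{document}

\title{A Short Proof of a Corrected Regret Bound\\ for Stabilized Sparse Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truncated gradient methods learn sparse linear predictors from a stream of samples. \citet{ma2016} add feature-specific shrinkage and permanent removal of unstable features, and state an expected regret bound for the resulting algorithm. That theorem cannot be proved as stated, because it is false: two hinge-loss problems with two samples each satisfy its hypotheses and have linear regret. We prove a corrected theorem from one scalar inequality and one telescoping identity. It holds on every run and for every comparator, has the original constants, and uses only one of the three original assumptions. It contains two explicit correction terms, neither of which can be omitted. They vanish when no relevant feature is removed and regret is measured with the penalty that the algorithm applies. In that case we recover the inequality of Ma and Zheng, including its stabilization term, without the theory of stability selection.
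\end{abstract}

\section{Introduction}

When samples and features are both numerous, it is attractive to process one sample at a time and to store few nonzero weights. The truncated gradient algorithm of \citet{langford2009} does so by interrupting stochastic gradient descent (SGD) with soft-thresholding. Its regret analysis follows the squared distance to a comparator, as in \citet{zinkevich2003}. \citet{duchi2009} and \citet{duchi2010} treat such updates as proximal steps, and \citet{mcmahan2017} and \citet{joulani2017} give general analyses in which the penalty changes over time.

Uniform shrinkage is hard on rare features, and \citet{oiwa2011} respond by weighting the penalty feature by feature. The \emph{stabilized truncated SGD} algorithm of \citet{ma2016} shrinks each weight in proportion to the number of recent occurrences of its feature. Drawing on stability selection \citep{meinshausen2010}, it also \emph{purges} the features whose weights are too often zero. Theorem~1 of Ma and Zheng asserts that a high purging threshold yields the regret bound of Langford et al., less a term credited to stabilization.\footnote{All statements and numbering attributed to \citet{ma2016} refer to the arXiv text.} Their argument, the only one we know of for this assertion, estimates the gradient step, the truncation and the purge separately. The last estimate partitions the features into four classes and invokes an error bound for stability selection.

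In this paper, we give a shorter argument and correct the statement. \emph{We do not prove the theorem under its original hypotheses; we show that they are insufficient.} First, we merge truncation and purging into one operation and bound its effect coordinate by coordinate. A single identity then gives a deterministic regret bound (Theorem~\ref{thm:main}), with no partition into four classes, no condition on the threshold and no appeal to stability selection. Second, we deduce the inequality of Ma and Zheng when two correction terms vanish (Corollary~\ref{cor:mz}). Third, we show that each correction is needed, even under all the original hypotheses (Theorem~\ref{thm:false}).

The ingredients of the upper bound are standard. The telescoping argument is that of \citet{zinkevich2003}, and the soft-thresholding inequality and the constants come from \citet{langford2009}, the closest earlier proof. Comparison with a point of the final feasible set is also familiar in constrained online learning \citep[e.g.,][]{kolev2023}. Our contribution is the joint treatment of truncation and purging, which produces both the stabilization term and the corrections, together with the counterexamples.

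Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:prop} presents the original assertion and the corrected bound, and Section~\ref{sec:counter} the counterexamples. Section~\ref{sec:remarks} contains practical remarks and Section~\ref{sec:conc} concludes.

\section{Stabilized Truncated SGD for Sparse Learning}\label{sec:alg}

Let $L(\bw,z)$ be the loss of a weight vector $\bw\in\mathbb{R}^p$ on a sample $z=(\bx,y)$. The algorithm runs $M$ paths, each making repeated passes through a random ordering of a finite training set. Expectations are over these orderings. We follow one path, with samples $z_1,\dots,z_T$ and learning rate $\eta>0$. A \emph{burst} consists of $K$ steps, and a \emph{stage} of $n_K$ bursts.

\subsection{Informative Truncation}

Suppose that step $t$ ends a burst. Let $\tilde k_{t,j}$ count the samples of that burst in which feature $j$ is nonzero, and write the base gravity as $\eta g_t\ge0$. At all other steps put $g_t=0$ and $\tilde k_{t,j}=0$. Thus $g_t$ is the quantity $\underline g_{0,t}$ of \citet[Appendix~C]{ma2016}. Weight $j$ is shrunk by $\eta g_t\tilde k_{t,j}$ using the operator
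\[
\mathcal{T}(h,a)=\operatorname{sign}(h)\max(|h|-a,0),
\]
which acts on vectors coordinatewise.

\subsection{Stability Selection}

The paths share decreasing \emph{stable sets} $\{1,\dots,p\}=\Om_0\supseteq\Om_1\supseteq\cdots$, which change only at the end of a stage. For each feature, consider the bursts of that stage, on all paths, in which it occurred. The feature is purged if the fraction of those bursts that left it a nonzero weight is below a threshold $\pi_0$. A feature that did not occur is kept.

Starting from $\bw_0=\mathbf 0$, step $t$ takes a subgradient $\bv_t$ of $L(\cdot,z_t)$ at $\bw_{t-1}$ and sets\footnote{The algorithm computes only the coordinates of $\bv_t$ in $\Om_{t-1}$. For linear prediction, the full subgradient is the same scalar multiple of $\bx_t$. In general, every subgradient of the restriction of a finite convex function to a subspace is the projection of a full subgradient \citep[Theorem~23.9]{rockafellar1970}.}
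\begin{equation}\label{eq:update}
\bh_t=\bw_{t-1}-\eta\bv_t,\qquad
\hat\bw_t=\mathcal{T}(\bh_t,\eta g_t\tilde{\mathbf k}_t)\,\one_{\Om_{t-1}},\qquad
\bw_t=\hat\bw_t\,\one_{\Om_t}.
\end{equation}
Here multiplication by $\one_S$ sets the coordinates outside $S$ to zero. The \emph{residual}
\[
\br_t=\bh_t-\bw_t
\]
is the total amount removed by truncation and purging at step $t$.

\section{Properties of the Stabilized Truncated SGD Algorithm}\label{sec:prop}

The regret against a comparator $\bw^*$ with support $\Omega^*$ is
\begin{equation}\label{eq:regret}
R_T=\sum_{t=1}^T\bigl[L(\bw_{t-1},z_t)+Kg_t\|\bw_t\|_1\bigr]-\sum_{t=1}^T\bigl[L(\bw^*,z_t)+Kg_t\|\bw^*\|_1\bigr].
\end{equation}
As in the proof of Ma and Zheng, the loss is charged before the update and the penalty coefficient is $K\underline g_{0,t}$. Their statement writes $L(\underline\bw_t,z_t)$ and $K\underline g_t$; our counterexamples cover that reading too. They make three assumptions, of which our main theorem needs only the second.

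\begin{assumption}\label{as:1}
All weights have absolute value at most $C$.
\end{assumption}

\begin{assumption}\label{as:2}
Each $L(\cdot,z)$ is convex on $\mathbb{R}^p$. For some $A,B\ge0$, its subgradients $\bv$ at any point $\bw$ satisfy $\|\bv\|^2\le AL(\bw,z)+B$.
\end{assumption}

\begin{assumption}\label{as:3}
The average number $q$ of nonzero weights returned by a burst is at least $d^*=|\Omega^*|$, and $\Omega^*$ contains no feature that is almost surely zero.
\end{assumption}

We take $\eta A<2$ throughout, as the original proof tacitly does when it divides by $1-\eta A/2$. Put
\[
U_T=\frac{\eta A}{2-\eta A}\sum_{t=1}^T\bigl[L(\bw^*,z_t)+Kg_t(\|\bw^*\|_1-\|\bw_t\|_1)\bigr]
+\frac{\eta TB+\|\bw^*\|^2/\eta}{2-\eta A}
\]
and $\hat S_{\varepsilon,t}=\{j:\E|\hat w_{t,j}|>\varepsilon\}$. Theorem~1 of \citet{ma2016} asserts that Assumptions~\ref{as:1}--\ref{as:3} and
\begin{equation}\label{eq:threshold}
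\frac12+\frac{q^2}{2p(q-d^*)}<\pi_0<1
\end{equation}
imply
\begin{equation}\label{eq:mz}
\E R_T\le\E U_T-\frac1{\eta(2-\eta A)}\sum_{t\le T,\ Kn_K\mid t}\varepsilon_t^2\bigl(|\hat S_{\varepsilon_t,t}|-|\Om_t|\bigr)
\end{equation}
for some $\varepsilon_t\in\bigl(0,\pi_0C(p-|\Om_t|)/|\Om_t|\bigr)$. We call such $\varepsilon_t$ \emph{admissible}. Their Corollary~1 concludes that $\E R_T\le O(\sqrt T)$ for $\eta=T^{-1/2}$.

Our analysis uses one fact about the residual.

\begin{lemma}\label{lem:res}
For every $\bw^*\in\mathbb{R}^p$ and every $t$,
\[
\langle\br_t,\bw_t-\bw^*\rangle\ge\eta g_t\sum_{j=1}^p\tilde k_{t,j}\bigl(|w_{t,j}|-|w_j^*|\bigr)-\sum_{j\notin\Om_t}h_{t,j}w_j^*.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:lem}.
\end{proof}

The first sum shows that the algorithm applies the \emph{informative penalty} $g_t\sum_j\tilde k_{t,j}|w_j|$, whereas \eqref{eq:regret} charges the uniform penalty $Kg_t\|\bw\|_1$. The second sum involves only purged features of $\Omega^*$. Accordingly, define the penalty discrepancy, the purging cost and the gain by
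\begin{gather*}
D_T=\sum_{t=1}^Tg_t\sum_{j=1}^p(K-\tilde k_{t,j})\bigl(|w_{t,j}|-|w_j^*|\bigr),\\
P_T=\frac1\eta\sum_{t=1}^T\sum_{j\notin\Om_t}h_{t,j}w_j^*,\qquad
G_T=\sum_{t=1}^T\|\br_t\|^2.
\end{gather*}

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:2} hold and $\eta A<2$. On every run of \eqref{eq:update} and for every $\bw^*\in\mathbb{R}^p$,
\begin{equation}\label{eq:main}
R_T\le U_T-\frac{G_T}{\eta(2-\eta A)}+\frac{2(P_T+D_T)}{2-\eta A}.
\end{equation}
If the informative penalty replaces the uniform penalty in $R_T$ and $U_T$, the same bound holds with $D_T$ replaced by $0$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We have $P_T=0$ whenever $\Omega^*\subseteq\Om_T$. We have $D_T=0$ for data without zero entries, and for arbitrary data under the informative penalty. In these cases the next corollary applies, and the gain supplies the last term of \eqref{eq:mz}. That term contains $\Om_t$ outside any expectation, so we treat both nonrandom and random stable sets.

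\begin{cor}\label{cor:mz}
In either version of Theorem~\ref{thm:main}, fix $\bw^*$ and suppose that $\E(P_T+D_T)\le0$.
\begin{enumerate}
\item[(i)] If the stable sets are nonrandom, \eqref{eq:mz} holds for every choice of $\varepsilon_t>0$.
\item[(ii)] In general, \eqref{eq:mz} holds for every realization of the stable sets whenever $0<\varepsilon_t^2\le\E G_T/(pT)$ for all $t$.
\end{enumerate}
\end{cor}

\begin{proof}
Take expectations in \eqref{eq:main}. It remains to bound the sum in \eqref{eq:mz} by $\E G_T$. In case (ii), use $|\hat S_{\varepsilon_t,t}|\le p$. In case (i), $|r_{t,j}|=|h_{t,j}|\ge|\hat w_{t,j}|$ for $j\notin\Om_t$, so Jensen's inequality gives
\[
\E\|\br_t\|^2\ge\sum_{j\in\hat S_{\varepsilon_t,t}\setminus\Om_t}\bigl(\E|\hat w_{t,j}|\bigr)^2\ge\varepsilon_t^2\bigl(|\hat S_{\varepsilon_t,t}|-|\Om_t|\bigr).\qedhere
\]
\end{proof}

Provided the admissible intervals are nonempty, (ii) supplies admissible values unless $\E G_T=0$, that is, unless the algorithm is almost surely plain SGD. For linear prediction with positive base gravity, this exception is harmless. If $G_T=0$, a feature that occurs in a burst must end it with weight zero, since thresholding would move any other value. A feature that does not occur keeps its weight. Hence every burst returns $\mathbf 0$, the sets $\hat S_{\varepsilon_t,t}$ in \eqref{eq:mz} are empty, and any $\varepsilon_t$ will do.

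\begin{cor}\label{cor:rate}
Fix the training set and $\bw^*$, and let $\eta=T^{-1/2}$. Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, that $Kg_t$ is bounded and that $\|\bv_t\|_\infty\le V$, all uniformly in $T$. With the informative penalty,
\[
\E R_T\le O(\sqrt T)+2VT\;\E\sum_{j\notin\Om_T}|w_j^*|.
\]
\end{cor}

\begin{proof}
For $T\ge A^2$ we have $2-\eta A\ge1$, and so $U_T\le O(\sqrt T)$. Among the steps with $j\notin\Om_t$, only the first can have $w_{t-1,j}\ne0$. Hence $P_T\le(C/\eta+VT)\sum_{j\notin\Om_T}|w_j^*|$. Apply Theorem~\ref{thm:main} and $G_T\ge0$.
\end{proof}

The $O(\sqrt T)$ rate therefore holds if the probability of purging a feature of $\Omega^*$ is $O(T^{-1/2})$.

\section{Counterexamples}\label{sec:counter}

We now show that the original hypotheses control neither correction. Both problems in Table~\ref{tab} use the hinge loss $L(\bw,z)=(1-y\,\bw^\top\bx)_+$ and two samples, $z^+=(\bx^+,1)$ and $z^-=(\bx^-,-1)$. We take $K=2$, so each burst sees both samples, in either order. The analysis of Ma and Zheng sets the adaptive gravity rule aside, and we likewise use a constant $g_t=g$ at the ends of bursts.

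\begin{table}[h]
\centering
\caption{The two problems. Here $\delta=1/50$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|}
\hline
 & Problem I ($p=10$) & Problem II ($p=2$)\\
\hline
$\bx^+$ & $(2,2,2,1,\delta,\dots,\delta)$ & $(1,0)$\\
$\bx^-$ & $(1,1,1,1,\delta,\dots,\delta)$ & $(0,1/2)$\\
$g$ & $1/50$ & $3/4$\\
$\bw^*$ & $(2,0,0,-3,0,\dots,0)$ & $(0,0)$\\
Vanishing correction & $D_T=0$ & $P_T=0$\\
\hline
\end{tabular}
\end{table}

\begin{thm}\label{thm:false}
Let $T\ge10^4$ be a multiple of $4$. Let $\eta=T^{-1/2}$, $M\ge1$, $1\le n_K\le T/4$ and $\max(0.95,\,1-1/n_K)<\pi_0<1$. In both problems the following hold.
\begin{enumerate}
\item[(a)] Assumptions~\ref{as:1}--\ref{as:3} and \eqref{eq:threshold} are satisfied with $A=0$, $B=14$, $C=5$ and $q>d^*$. The stable sets are nonrandom, and $\bw^*$ minimizes $L(\bw,z^+)+L(\bw,z^-)+Kg\|\bw\|_1$.
\item[(b)] Every run has $R_T\ge T/8$. This remains true if the loss is charged after the update, and if the penalty is read as $K^2g_t\|\bw\|_1$ or as $Kg_t\sum_j\tilde k_{t,j}|w_j|$.
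\item[(c)] If $n_K=T/4$, the right side of \eqref{eq:mz} is at most $422\sqrt T$ for all admissible $\varepsilon_t$. If $T$ identically zero features are appended, this bound holds for every $n_K$ above, and (a) and (b) remain true.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:false}.
\end{proof}

Taking $T=10^8$ refutes Theorem~1 of \citet{ma2016}. Fixing $n_K$ and $\pi_0$ and letting $T\to\infty$ refutes their Corollary~1. In Problem~I, the fourth feature is needed to separate the samples, but its first two updates cancel and it is purged. In Problem~II no relevant feature is lost, but the algorithm applies only half of the penalty that \eqref{eq:regret} charges. One correction vanishes in each problem, so neither can be deleted from \eqref{eq:main}.

The problems correspond to two steps of the original proof. First, that proof cites Theorem~1 of \citet{meinshausen2010} for the inequality
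\[
\E|\Omega^*\setminus\Om|\le\frac{q^2}{(2\pi_0-1)p}-q+d^*.
\]
The cited theorem concerns irrelevant features that are selected, whereas the left side counts relevant features that are lost. Indeed, \eqref{eq:threshold} makes the right side negative. The role of \eqref{eq:threshold} was thus to exclude the loss of relevant features, which our condition $\Omega^*\subseteq\Om_T$ does directly. Second, the proof replaces $\tilde k_{t,j}$ by $K$ in terms whose sign does not allow it. The resulting error is $D_T$.

\section{Practical Remarks}\label{sec:remarks}

Theorem~\ref{thm:main} does not depend on how the gravities, counters and stable sets are chosen. Its informative version therefore covers the annealed gravity, varying burst lengths and carried-over counters that Ma and Zheng recommend in practice. The comparator may also be chosen after the run. In particular, that version holds without any correction against every vector supported on the surviving features.

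To compete with a prescribed vector, the algorithm should retain its support. Raising $\pi_0$ cannot help at a given purge, since it only removes more features. Safe screening rules \citep{elghaoui2010} discard only features certified to have zero optimal weight, and so give $P_T=0$ against that optimum. \citet{liang2021} study screening for online algorithms.

\section{Conclusion}\label{sec:conc}

Once truncation and purging are recorded in a single residual, the regret of stabilized truncated SGD is bounded by the same calculation as that of gradient descent. The squared residual gives the stabilization term. The cross term gives the informative penalty and the cost of purging relevant features. The bound stated by Ma and Zheng follows when the two corrections vanish, and it can fail by a linear amount when either is present.

\appendix

\section{Proof of Lemma~\ref{lem:res}}\label{app:lem}

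\begin{proof}
Fix $j$, put $a=\eta g_t\tilde k_{t,j}$ and drop the indices. If $j\in\Om_t$, then $w=\mathcal{T}(h,a)$, so $|r|\le a$ and $rw=a|w|$. Hence $r(w-w^*)\ge a(|w|-|w^*|)$. If $j\notin\Om_t$, then $w=0$ and $r=h$, so $r(w-w^*)=-hw^*\ge a(|w|-|w^*|)-hw^*$. Sum over $j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Taking squared norms in $(\bw_{t-1}-\bw^*)-\eta\bv_t=(\bw_t-\bw^*)+\br_t$ gives
\begin{multline*}
2\eta\langle\bv_t,\bw_{t-1}-\bw^*\rangle+2\langle\br_t,\bw_t-\bw^*\rangle\\
=\|\bw_{t-1}-\bw^*\|^2-\|\bw_t-\bw^*\|^2+\eta^2\|\bv_t\|^2-\|\br_t\|^2.
\end{multline*}
By convexity, the first inner product is at least $L(\bw_{t-1},z_t)-L(\bw^*,z_t)$. Apply Lemma~\ref{lem:res} to the second and Assumption~\ref{as:2} to $\|\bv_t\|^2$, and sum over $t$:
\[
2\eta(R_T-D_T-P_T)\le\|\bw^*\|^2+\eta^2A\sum_{t=1}^TL(\bw_{t-1},z_t)+\eta^2TB-G_T.
\]
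By \eqref{eq:regret} and the definition of $U_T$, the right side equals $\eta^2AR_T+\eta(2-\eta A)U_T-G_T$. Solving for $R_T$ gives \eqref{eq:main}. The regret with the informative penalty is exactly $R_T-D_T$, so the same rearrangement proves the second statement.
\end{proof}

\section{Proof of Theorem~\ref{thm:false}}\label{app:false}

\begin{proof}
We have $\eta\le0.01$, and Assumption~\ref{as:2} holds because $\|\bx^\pm\|^2\le14$. Before truncation, a burst adds $\eta(\alpha\bx^+-\beta\bx^-)$ to the unpurged coordinates. Each of $\alpha,\beta\in[0,1]$ equals $1$ if the margin $y\,\bw^\top\bx$ of its sample is below $1$, and $0$ if it is above $1$. The arguments below hold on every path, for either order of the samples.

\medskip\noindent\emph{Problem I, part (a).}
Every truncation threshold is $\eta/25$. A burst moves coordinates $5,\dots,10$ by at most $\eta/50$, so truncation returns them to zero. Between bursts, therefore, $\bw=(s,s,s,-b,0,\dots,0)$. We claim that
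\[
0\le s\le1,\qquad 0\le b\le4.5,
\]
and that $s>0$ after every burst.

The bounds hold initially. At the start of a burst the margins of $z^+$ and $z^-$ are $6s-b$ and $b-3s$. The first update changes the other sample's margin by at most $\eta\langle\bx^+,\bx^-\rangle<0.08$. Before truncation, the new values are $s'=s+\eta(2\alpha-\beta)$ and $b'=b+\eta(\beta-\alpha)$, except that $b'=b=0$ once feature $4$ is purged. Near the four sides of the rectangle we have
\[
\begin{array}{lllll}
s\le0.05 &\Rightarrow& 6s-b\le0.3 &\Rightarrow& \alpha=1,\quad s'\ge s+\eta,\\
s\ge0.95 &\Rightarrow& 6s-b\ge1.2 &\Rightarrow& \alpha=0,\quad s'\le s,\\
b\le0.05 &\Rightarrow& b-3s\le0.05 &\Rightarrow& \beta=1,\quad b'\ge b,\\
b\ge4.45 &\Rightarrow& b-3s\ge1.45 &\Rightarrow& \beta=0,\quad b'\le b.
\end{array}
\]
Since $|s'-s|$ and $|b'-b|$ are at most $0.02$, it follows that $\eta\le s'\le1$ and $0\le b'\le4.5$. Truncation preserves the rectangle and leaves $s>0$. Thus features $1,2,3$ are never purged, and purging feature $4$ only sets $b=0$. This proves the claim. Iterates inside a burst differ from its starting point by at most $2\eta$ per coordinate, so $C=5$ is valid.

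Every burst returns three or four nonzero weights, so $3\le q\le4$, however the average is taken. As $d^*=2$, we get $q^2/(q-d^*)\le9$, and the left side of \eqref{eq:threshold} is at most $0.95$. The first burst has $\alpha=\beta=1$ and returns $b=0$. The selection frequency of feature $4$ in the first stage is therefore at most $1-1/n_K<\pi_0$. Features $5,\dots,10$ have frequency zero. Hence $\Om_t=\{1,2,3\}$ from the end of the first stage on.

For optimality, note that $\|2\bx^+-3\bx^-\|_\infty=1$. For $0\le\lambda\le1/3$ and every $\bw$,
\[
L(\bw,z^+)+L(\bw,z^-)\ge2\lambda(1-\bw^\top\bx^+)+3\lambda(1+\bw^\top\bx^-)\ge5\lambda-\lambda\|\bw\|_1.
\]
Equality holds at $\bw^*$, which has zero loss and $\|\bw^*\|_1=5$. Take $\lambda=Kg$.

\medskip\noindent\emph{Problem I, part (b).}
At least $T/4$ bursts follow the first stage, and in them all iterates have the form $(s,s,s,0,\dots,0)$. Whether charged before or after the update, the two losses of such a burst are evaluated at consecutive iterates. Their values $s_+,s_-$ of $s$ differ by at most $3\eta$, so the losses sum to
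\[
(1-6s_+)_++(1+3s_-)_+\ge\tfrac12(1-6s_+)+1+3s_-\ge\tfrac32-9\eta\ge1.4.
\]
Under each reading of the penalty, $\bw^*$ pays at most $5K^2g=0.4$ per burst. The algorithm's other losses and penalties are nonnegative. Thus $R_T\ge1.4\,T/4-0.4\,T/2>T/8$.

\medskip\noindent\emph{Problem II, part (a).}
Each feature occurs once per burst, so both thresholds are $3\eta/4$. The second weight moves by $\eta/2$ and is truncated to zero in every burst of the first stage, after which it is purged. Let $s_\tau$ be the first weight after burst $\tau$. A burst changes it by $\eta\alpha-3\eta/4$, which is $\eta/4$ when the weight is below $1$ and $-3\eta/4$ when it is above $1$. Hence $0<s_\tau\le1+\eta$ for $\tau\ge1$, and $s_\tau\ge1-\eta$ for $\tau\ge4/\eta$.

It follows that $C=5$ is valid, $q=1$, $d^*=0$, and $\Om_t=\{1\}$ from the end of the first stage on. The left side of \eqref{eq:threshold} is $3/4$. Since $L(\bw,z^+)+L(\bw,z^-)\ge2-\|\bw\|_1$ and $Kg=3/2$, the vector $\bw^*=\mathbf 0$ is optimal.

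\medskip\noindent\emph{Problem II, part (b).}
Burst $\tau$ contributes $(1-s_{\tau-1})_+-1+\frac32s_\tau\ge\frac32s_\tau-s_{\tau-1}$ to the regret. As $s_0=0$,
\[
R_T\ge\frac12\sum_{\tau=1}^{T/2}s_\tau\ge\frac{1-\eta}2\Bigl(\frac T2-4\sqrt T\Bigr)\ge0.22\,T.
\]
The other readings of the penalty do not decrease the regret. Each step moves each coordinate by at most $\eta$, so charging losses after the update changes the total by at most $\eta T\le0.01\,T$.

\medskip\noindent\emph{Part (c).}
In both problems $U_T\le\frac12(14+13)\sqrt T$. For admissible $\varepsilon_t$, each stage adds at most
\begin{equation}\label{eq:stage}
\frac{\varepsilon_t^2|\Om_t|}{2\eta}\le\frac{C^2(p-|\Om_t|)^2}{|\Om_t|}\cdot\frac{\sqrt T}2
\end{equation}
to the right side of \eqref{eq:mz}. The first factor on the right of \eqref{eq:stage} is $1225/3$ in Problem~I and $25$ in Problem~II. If $n_K=T/4$ there are two stages, so the right side of \eqref{eq:mz} is at most $(13.5+1225/3)\sqrt T<422\sqrt T$.

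Finally, append $T$ identically zero features and extend $\bw^*$ by zeros. These features keep weight zero and are never purged. The other weights and the regret are unchanged, and the lower limit in \eqref{eq:threshold} decreases. The first factor on the right of \eqref{eq:stage} is now at most $1225/T$, and there are at most $T/2$ stages. The right side of \eqref{eq:mz} is then at most $(13.5+1225/4)\sqrt T<422\sqrt T$.
\end{proof}

\end{document}
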